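# The sharp range of the exact rank law for biased random linear systems over a prime field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caracciolo and Sportiello solved a random satisfiability model by computing the probability that a uniform $M\times N$ matrix over $GF(q)$ has rank $R$. We determine how far into the tail their formula remains true without uniformity. Let $q$ be a fixed prime and $M\le N$. Suppose that the columns are independent, and that no entry, conditioned on those above it, takes any value with probability exceeding a fixed $\alpha=q^{-a}<1$. Then, for each fixed $\varepsilon>0$, the formula holds with exponentially small *relative* error for all $R\ge(1-a+\varepsilon)N$. The constant $1-a$ is optimal.

For square matrices with i.i.d. entries of largest atom $\alpha$, and fixed $0<x<1$, corank at least $xN$ has probability $q^{-(\min(x^2,ax)+o(1))N^2}$. For i.i.d. entries whose unique most likely value is $0$, and $M/N$ bounded away from $1$, we obtain an asymptotic formula for every rank, and the scaling function of the transition.

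The proofs combine the recursion of Gauss elimination with the polynomial Freiman–Ruzsa theorem.

*Keywords:* random linear systems, rank distribution, universality, large deviations, additive combinatorics.

## 1. Introduction

### 1.1 Motivations

A system $J\mathbf x=\mathbf 0$ of $M$ linear clauses in $N$ variables over $GF(q)$ has $q^{N-\operatorname{rank}J}$ solutions. Its zero-temperature statistics are therefore governed by the rank of $J$. The main result of Caracciolo and Sportiello [1] is the exact law $p_{N,M}(R)$ of the rank for uniform entries. The underlying enumeration goes back to Landsberg [2]. The formula covers all ranks, including those whose probability is exponentially small in $N^2$.

The centre of this law is known to be universal. Charlap, Rees and Robbins [3], Kahn and Komlós [4] and Wood [5], among others, proved limit theorems for non-uniform independent entries. Exponentially small errors were obtained by Maples [6] (see the corrections in [7]), by Koenig and Nguyen [8], and recently by Lvov [9]. Universality has also been extended to the sharp sparsity threshold [10, 11].

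These error terms are additive and, for square matrices over a fixed field, at best of order $e^{-cN}$. Since corank $k$ has probability of order $q^{-k^2}$, they identify this probability only for $k=O(\sqrt N)$.

Two other lines of work are close to the question of the tail. Linial and Mosheiff [12] found the moments of order $o(n/\log n)$ of the number of words of a given weight in a random binary linear code of length $n$, and Samorodnitsky [13] extended their estimates to linear order. The moments used below are of a similar kind. In characteristic zero, Hunter, Kwan, Sauermann and Sawhney [14] showed that a random sign matrix has corank at least $k$ with probability at most $e^{-cNk}$. That bound does not pass to $GF(q)$, because reduction modulo $q$ can lower the rank.

### 1.2 Presentation of the material

Fix a prime $q$, and suppose that the entries are independent, with atoms at most $\alpha=q^{-a}<1$. A square matrix can then acquire corank $k$ in two evident ways:

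- by the mechanism of the uniform ensemble, at cost $q^{-k^2}$;
- by having $k$ empty rows, at cost $\alpha^{Nk}$ if each entry vanishes with probability $\alpha$.

The two costs agree at $k=aN$. We prove that no other mechanism is cheaper on the logarithmic scale, and that up to corank $(a-\varepsilon)N$ the uniform formula is asymptotically exact, prefactor included. To our knowledge neither statement was known.

The material is arranged as follows.

1. The rest of this section recalls the uniform ensemble and fixes notation.
2. Section 2 defines the model, which also allows dependence within columns, and states the theorems.
3. Section 3 derives upper bounds by adding one clause at a time.
4. Section 4 recovers the rank distribution from its moments and completes the proofs.
5. Section 5 discusses what remains open. The appendix contains the input from additive combinatorics.

### 1.3 A prolog: the uniform ensemble

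Write $\mathbb F=GF(q)$, and let $\binom nk_q$ be the number of $k$-dimensional subspaces of $\mathbb F^n$. We use the standard facts

$$q^{k(n-k)}\le\binom nk_q\le4q^{k(n-k)}\quad(0\le k\le n),\qquad \binom{n+1}k_q=\binom n{k-1}_q+q^k\binom nk_q. \tag{1}$$

For $R\le M\le N$, the formula of [1] reads

$$p_{N,M}(R)=G_0(M,R)\prod_{i=0}^{R-1}(1-q^{i-N}),\qquad G_0(m,r)=\binom mr_q\,q^{-N(m-r)}. \tag{2}$$

In particular,

$$\tfrac14\,q^{-(N-R)(M-R)}\le p_{N,M}(R)\le G_0(M,R)\le4\,q^{-(N-R)(M-R)}. \tag{3}$$

### 1.4 Nomenclature

Throughout, $q$ is a fixed prime, $M\le N$, and $N$ is large in terms of the fixed parameters. The letter $\omega$ stands for a quantity $e^{-cN}$. The constant $c>0$ depends only on the fixed parameters and may change between occurrences.

The matrix formed by the first $m$ rows of $J$ is $J_m$. Its column space is $\operatorname{col}J_m\subseteq\mathbb F^m$, and

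$$P(m,r)=\mathbb P(\operatorname{rank}J_m=r).$$

For a probability measure $\nu$ on a vector space $V$ and a linear form $\xi\in V^*$, put $\hat\nu(\xi)=\sum_x\nu(x)e^{2\pi i\xi(x)/q}$.

## 2. The model

### 2.1 Description of the model and results

Fix $\alpha\in[1/q,1)$ and put $a=\log_q(1/\alpha)\in(0,1]$. Call $J$ **$\alpha$-bounded** if its columns are independent and, almost surely,

$$\mathbb P(J_{il}=y\mid J_{1l},\dots,J_{i-1,l})\le\alpha\qquad\text{for all }i,l\text{ and }y\in\mathbb F.$$

Each column is thus a source of the type introduced by Santha and Vazirani [15]. Different columns may have different laws.

Independent entries with atoms at most $\alpha$ are a special case. For them, the assumption $M\le N$ costs nothing, by the clause–variable duality $J\mapsto J^T$ of [1].

**Theorem 1 (sharp range of the uniform law).** *Fix $q,\alpha$ and $\varepsilon>0$. There is $c>0$ such that, for large $N$, every $\alpha$-bounded $M\times N$ matrix with $M\le N$ satisfies*

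$$\left|\frac{\mathbb P(\operatorname{rank}J=R)}{p_{N,M}(R)}-1\right|\le e^{-cN}\qquad\text{whenever }(1-a+\varepsilon)N\le R\le M.$$

*If moreover the entries are independent and each vanishes with probability $\alpha$, then for $0\le R<M$ with $R\le(1-a-\varepsilon)N$ the same ratio is at least $q^{\varepsilon N(M-R)}/8$.*

For example, take a square binary matrix whose entries are independently equal to $1$ with probability $1/4$. It follows the uniform law up to corank $0.41N$, and fails to follow it beyond corank $0.42N$.

**Theorem 2 (the exponent at every rank).** *Fix $q,\alpha$ and $\varepsilon>0$. Let $N$ be large, $1\le R<M\le N$, and $\psi=\min(1-R/N,\,a)$. Every $\alpha$-bounded matrix satisfies*

$$\mathbb P(\operatorname{rank}J\le R)\le q^{-(\psi-\varepsilon)N(M-R)}.$$

*If the entries are i.i.d. with largest atom $\alpha$, this probability is at least $\alpha^Nq^{-(\psi+\varepsilon)N(M-R)}$. For such entries, $M=N$ and fixed $0<x<1$, it follows that*

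$$\lim_{N\to\infty}N^{-2}\log_q\mathbb P(\operatorname{corank}J\ge xN)=-\min(x^2,ax).$$

**Theorem 3 (the whole law for rectangular systems).** *Fix $q$ and $\delta>0$. Let the entries be i.i.d. with a fixed law $\mu$, where $\mu(0)=\alpha<1$ and $\mu(y)<\alpha$ for all $y\ne0$. There is $c>0$ such that, uniformly in $0\le R\le M\le(1-\delta)N$,*

$$\mathbb P(\operatorname{rank}J=R)=\bigl(1+O(e^{-cN})\bigr)\sum_{i=0}^{M-R}\binom Mi\alpha^{iN}\,p_{N,M-i}(R).$$

### 2.2 Moments of the number of hyperloops

In the language of [1], a hyperloop is a vector of the left kernel. Let $T(m,r)$ be the expected number of $(m-r)$-dimensional spaces of hyperloops of $J_m$. Equivalently, it is the expected number of $r$-dimensional subspaces $V\subseteq\mathbb F^m$ containing $\operatorname{col}J_m$. If $\pi_m^{(l)}$ is the law of column $l$ of $J_m$, then

$$T(m,r)=\sum_{\dim V=r}\ \prod_{l=1}^N\pi^{(l)}_m(V)=\mathbb E\binom{m-\operatorname{rank}J_m}{m-r}_q=\sum_{j\ge0}\binom{m-r+j}{j}_qP(m,r-j). \tag{4}$$

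In the uniform ensemble $T=G_0$.

### 2.3 Stable subspaces

We first treat identically distributed columns, under the following condition. Here $0<\beta<\alpha<1$ are fixed.

> $(*)$ The columns are i.i.d. Conditioned on the entries above it, each entry equals $0$ with probability at most $\alpha$, and equals any given non-zero value with probability at most $\beta$.

Let $\pi_m$ be the common law of the columns of $J_m$. Subspaces of measure zero contribute nothing and are omitted from all sums.

Fix $\tau>0$. Given $V\subseteq\mathbb F^m$, consider the subspaces $U\subseteq V$ that maximize $q^{-\tau\dim U}\pi_m(U)$, and choose one of largest dimension. We call it the **core** of $V$, and call $j=\dim V-\dim U$ the **defect** of $V$. A subspace of defect $0$ is **stable**. The construction imitates the first step of a Harder–Narasimhan filtration.

By maximality, the core $U$ is stable and

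$$\pi_m(V)\le q^{\tau j}\pi_m(U). \tag{5}$$

Every subspace $W\subseteq V$ has $\pi_m(W)\le q^{\tau(\dim W-\dim U)}\pi_m(U)$. Hence the conditional measure $\nu=\pi_m(\,\cdot\mid V)$ satisfies

$$\nu(W)\le q^{-\tau(\operatorname{codim}W-j)}\qquad\text{for all subspaces }W\subseteq V, \tag{6}$$

where the codimension is taken in $V$. Put

$$Z(m,r)=\sum_{V\text{ stable},\ \dim V=r}\pi_m(V)^N.$$

**Lemma 4.** *Assume $(*)$ and fix $\tau,\delta>0$. If $r\le(1-\delta)N$, then $Z(m,r)\le(1+\omega)P(m,r)$.*

*Proof.* It suffices to show that, for stable $V$ of dimension $r$, $N$ independent samples from $\nu$ span $V$ with probability at least $1-\omega$.

Draw the samples in turn. While their span has codimension $d\ge1$, the next sample falls inside it with probability at most $q^{-\tau d}$. Let $f_d$ count these failures. If the samples do not span $V$, then $\sum_df_d>N-r\ge\delta N$.

The vector $(f_d)$ determines the whole sequence of dimensions. Each vector with $\sum_d f_d>\delta N$ therefore has probability at most

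$$\prod_dq^{-\tau df_d}\le q^{-\tau\delta N/2}\prod_dq^{-\tau df_d/2}.$$

The sum over these vectors is at most $q^{-\tau\delta N/2}\prod_{d\ge1}(1-q^{-\tau d/2})^{-1}\le\omega$. ∎

## 3. Derivation of upper bounds from Gauss algorithm

### 3.1 Step zero: the comparison function

In the recursion of [1, Section 5], a new uniform row leaves the rank $r$ unchanged with probability $q^{r-N}$. We add to this the weight of an empty row, and define

$$\lambda_r=q^{r-N}+\alpha^N,\qquad G(m,r)=\sum_{i=0}^{m-r}\binom mi\alpha^{iN}G_0(m-i,r).$$

All of $P,T,G_0,G$ are zero unless $0\le r\le m$. By (1),

$$G_0(m+1,r)=G_0(m,r-1)+q^{r-N}G_0(m,r). \tag{7}$$

Pascal's rule then gives

$$G(m+1,r)=G(m,r-1)+\lambda_rG(m,r),\qquad G(0,0)=1. \tag{8}$$

**Lemma 5.** *Let $0\le r\le m\le N$ and $h=m-r$. Then*

(a) $\lambda_r^h\le G(m,r)\le\binom mr\lambda_r^h$;

(b) $G(m,r-1)\le(q^{r-N-h}+N\alpha^N)\,G(m,r)$;

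(c) $G(m,r)\le(1+q^{N-r}\alpha^N)^m\,G_0(m,r)$.

*Proof.* (a) By (8), $G(m,r)$ is the sum of the $\binom mr$ monomials of degree $h$ in $\lambda_0\le\dots\le\lambda_r$.

(b) Let $r\ge1$. The term $i=0$ of $G(m,r-1)$ equals

$$\frac{q^r-1}{q^{h+1}-1}\,q^{-N}G_0(m,r)\le q^{r-N-h}G(m,r).$$

For $i\ge1$, use $\binom mi\le N\binom m{i-1}$ and the inequality $G_0(m-i,r-1)\le G_0(m-i+1,r)$ from (7). These terms sum to at most $N\alpha^NG(m,r)$.

(c) By (7), $G_0(m-i,r)\le q^{i(N-r)}G_0(m,r)$. Sum over $i$. ∎

### 3.2 Adding one clause

Assume $(*)$ and $m<M$. For $V\subseteq\mathbb F^m$ and $\xi\in V^*$, let $V_\xi=\{(x,\xi(x)):x\in V\}$ be the graph of $\xi$. Define

$$\theta(\xi)=\frac{\pi_{m+1}(V_\xi)}{\pi_m(V)},\qquad\Theta_n(V)=\sum_{\xi\in V^*}\theta(\xi)^n.$$

Conditioning on the first $m$ coordinates gives

$$\theta(\xi)\le\beta+(\alpha-\beta)\,\nu(\ker\xi)\le\alpha. \tag{9}$$

If $\dim V=r$, we always have the trivial bound

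$$\Theta_n(V)\le q^r\le q^N\lambda_r. \tag{10}$$

**Lemma 6.** *Assume $(*)$ and fix $\tau>0$. Let $V$ have dimension $r$ and defect $j$.*

(a) *If $j=0$, then $\Theta_N(V)\le(1+\omega)\lambda_r$.*

(b) *If $j\ge1$, then $\Theta_{N-j}(V)\le q^{\tau jN}\lambda_r$.*

(c) *Suppose also that $J$ is $\beta$-bounded, and fix $\eta>0$ with $q^{2\eta}\beta<\alpha$. If $j\le\eta N$, then $\Theta_N(V)\le(1+\omega)\lambda_r$.*

*Proof.* Fix any $\eta>0$. We first show that there is a set $\Gamma\subseteq V^*$ with

$$|\Gamma|\le q^{2+j+\eta N},\qquad \Theta_n(V)\le(1+\omega)q^{r-n}+\sum_{\xi\in\Gamma}\theta(\xi)^n\quad(0\le n\le N). \tag{11}$$

Take a column $(x,x_{m+1})$ of $J_{m+1}$ conditioned on $x\in V$. Let $w_y$ be the probability that $x_{m+1}=y$, and let $\nu_y$ be the law of $x$ given this event. Then

$$\nu=\sum_yw_y\nu_y,\qquad\theta(\xi)=\sum_yw_y\,\nu_y(\xi=y).$$

Call $y$ *frequent* if $w_y\ge q^{-\tau\eta N/2}$. For frequent $y$, the measure $\nu_y\le\nu/w_y$ satisfies (6) with $j+\eta N/2$ in place of $j$. Apply Lemma A.3 of the appendix with $\eta/2$. It gives a fixed $\kappa>0$ such that $|\hat\nu_y(\xi)|\ge q^{-\kappa N}$ for at most $q^{j+\eta N}$ forms $\xi$.

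Let $\Gamma$ consist of all scalar multiples of these forms, for all frequent $y$. If $\xi\notin\Gamma$, Fourier inversion on $\mathbb F$ gives $\nu_y(\xi=y)\le q^{-1}+q^{-\kappa N}$ for frequent $y$. The other values of $y$ have total weight at most $\omega$. Thus $\theta(\xi)\le q^{-1}+\omega$, which proves (11).

(a) By (6) and (9), each $\xi\ne0$ has $\theta(\xi)\le\alpha_1$, where $\alpha_1=\beta+(\alpha-\beta)q^{-\tau}<\alpha$. Choose $\eta$ with $q^\eta\alpha_1<\alpha$. The sum over $\Gamma$ is then at most $\alpha^N+q^{2+\eta N}\alpha_1^N\le(1+\omega)\alpha^N$.

(b) If $j\ge1/\tau$, use (10). Otherwise $j$ is bounded, and (11) with $\eta=\tau/2$ gives $\Theta_{N-j}(V)=O(q^{\tau N/2}\lambda_r)$, which suffices.

(c) Now $\theta\le\beta$ everywhere. The sum over $\Gamma$ is at most $q^{2+2\eta N}\beta^N\le\alpha^N$. ∎

### 3.3 Induction on rows: the probabilities

**Proposition 7.** *Assume $(*)$ and fix $\delta>0$. If $m\le\min(M,(1-\delta)N)$, then $P(m,r)\le(1+\omega)G(m,r)$ for all $r$.*

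*Proof.* Take $\tau=a\delta/4$ and write $h=m-r$. For $m\le(1-\delta)N$, Lemma 5(b) gives

$$\min(q^h,\alpha^{-m})\,G(m,r-1)\le(q^{-\delta N}+N\alpha^{\delta N})\,G(m,r)\le q^{-3\tau N}G(m,r).$$

Lowering $r$ can only increase the minimum, so iteration gives

$$\min(q^h,\alpha^{-m})^j\,G(m,r-j)\le q^{-3\tau jN}G(m,r). \tag{12}$$

Let $m+1$ lie in the stated range. Suppose that $P(m,r)\le BG(m,r)$ for all $r$, where $1\le B\le2$. This holds at $m=0$ with $B=1$. We have

$$P(m+1,r)\le P(m,r-1)+D,\qquad D=\mathbb P(\operatorname{rank}J_m=\operatorname{rank}J_{m+1}=r).$$

On the event defining $D$, the space $\operatorname{col}J_{m+1}$ is a graph $V_\xi$ over $V=\operatorname{col}J_m$. We split $D$ according to $V$. The distinction between thin and thick subspaces below is in the spirit of [16, 14].

*Stable subspaces.* By Lemmas 6(a) and 4, these contribute at most

$$\sum_{V\text{ stable}}\pi_m(V)^N\Theta_N(V)\le(1+\omega)B\lambda_rG(m,r).$$

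*Unstable thin subspaces, with $\pi_m(V)<\alpha^m$.* Instability forces $r\ge1$. Some $r$ columns of $J_{m+1}$ span $V_\xi$. Given those columns, each other column lies in $V_\xi$ with probability at most $\alpha^{m+1}$, by (9). Using Lemma 5(a), the contribution is at most

$$N^r\alpha^{(m+1)(N-r)}=(N\alpha^{N-m-1})^r\,\alpha^{N(h+1)}\le\omega\lambda_rG(m,r).$$

*Unstable thick subspaces, with $\pi_m(V)\ge\alpha^m$.* Fix the defect $j\ge1$ and the core $U$, and put $\rho=q^{\tau j}\pi_m(U)$. By (1), at most $4q^{jh}$ spaces $V$ of dimension $r$ contain $U$. By (5), those under consideration satisfy $\alpha^m\le\pi_m(V)\le\rho$.

If $\operatorname{col}J_m=V$, then some set $I$ of $j$ columns of $J_m$ spans $V$ together with $U$. For fixed $I$, these spanning events are disjoint as $V$ varies, and each has probability at most $\rho^j$. Their total probability is therefore at most

$$\min(1,4q^{jh}\rho^j)\le4\rho^j\min(q^h,\alpha^{-m})^j.$$

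The other $N-j$ columns of $J_{m+1}$ are independent of those in $I$. They lie in a common graph over a given $V$ with probability at most $\rho^{N-j}\Theta_{N-j}(V)$.

Apply Lemma 6(b) and sum over $I$, $U$ and $j$. The contribution is at most

$$4\lambda_r\sum_{j\ge1}N^jq^{2\tau jN}\min(q^h,\alpha^{-m})^j\,Z(m,r-j).$$

Lemma 4 and the inductive hypothesis give $Z(m,r-j)\le4G(m,r-j)$. By (12), the last display is at most

$$16\lambda_rG(m,r)\sum_{j\ge1}(Nq^{-\tau N})^j\le\omega\lambda_rG(m,r).$$

Adding the three contributions and using (8), we obtain $P(m+1,r)\le(1+\omega)BG(m+1,r)$. This $\omega$ does not depend on $m$, $r$ or $B$. Over at most $N$ steps, $B$ stays below $(1+\omega)^N\le1+2N\omega<2$, which closes the induction. ∎

Deleting a few rows gives a cruder bound that also covers square matrices.

**Corollary 8.** *Assume $(*)$ and fix $0<\zeta<1$. For all $0\le r\le m\le M$,*

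$$\mathbb P(\operatorname{rank}J_m\le r)\le q^{\zeta N^2}\lambda_r^{m-r}.$$

*Proof.* Let $m'=\min(m,\lfloor(1-\zeta/2)N\rfloor)$, so that $m-m'\le\zeta N/2+1$. Recall that $\lambda_r\ge q^{-N}$. If $r\ge m'$, the claimed bound is at least $1$. Otherwise $\lambda_r\le1$, and Proposition 7 with Lemma 5(a) gives

$$\mathbb P(\operatorname{rank}J_{m'}\le r)\le2\sum_{s\le r}\binom{m'}s\lambda_s^{m'-s}\le2^{N+1}\lambda_r^{m'-r}\le2^{N+1}q^{N(m-m')}\lambda_r^{m-r}.$$

Since $\operatorname{rank}J_{m'}\le\operatorname{rank}J_m$, the claim follows. ∎

### 3.4 Induction on rows: the moments

The crude bound is enough to discard subspaces of large defect. A second induction then restores the exact prefactor.

**Proposition 9.** *Fix $\beta<\alpha<1$ and $\varepsilon>0$. If $J$ is $\beta$-bounded and $M-R\le(a-\varepsilon)N$, then $T(M,R)\le(1+\omega)G(M,R)$.*

*Proof.* By (4) and Hölder's inequality,

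$$T(M,R)\le\prod_{l=1}^N\Bigl(\sum_{\dim V=R}\pi_M^{(l)}(V)^N\Bigr)^{1/N}.$$

We may therefore assume that the columns are identically distributed, so that $(*)$ holds. Choose $0<\eta\le\varepsilon$ with $q^{2\eta}\beta<\alpha$, and take $\tau=\eta/4$.

A subspace of $\mathbb F^{m+1}$ is either a product $V\times\mathbb F$ or a graph $V_\xi$. Hence

$$T(m+1,r)=T(m,r-1)+\sum_{\dim V=r}\pi_m(V)^N\Theta_N(V). \tag{13}$$

Suppose that $0\le h=m-r\le(a-\varepsilon)N$. By Lemma 6(c), subspaces of defect at most $\eta N$ contribute at most $(1+\omega)\lambda_rT(m,r)$ to the sum.

Now let $j>\eta N$. Use (5), Lemma 4 with $\delta=\eta$, and Corollary 8 with $\zeta=\eta^2/4$. They give

$$\sum_{V\text{ of defect }j}\pi_m(V)^N\le4q^{jh+\tau jN}Z(m,r-j)\le8q^{\tau jN+\eta^2N^2/4}\cdot q^{jh}\lambda_{r-j}^{h+j}.$$

Since $h+j\le N$ and $q^h\alpha^N\le q^{-\varepsilon N}$,

$$q^{jh}\lambda_{r-j}^{h+j}\le2^N\max\Bigl(q^{(r-N)h-j(N-r+j)},\ \alpha^{Nh}(q^h\alpha^N)^j\Bigr)\le2^Nq^{-\eta jN}\lambda_r^h.$$

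By Lemma 5(a), the sum over subspaces of defect $j$ is thus at most $2^{N+3}q^{-\eta^2N^2/2}G(m,r)$. Sum over $j$ and use (10). Equation (13) becomes

$$T(m+1,r)\le T(m,r-1)+(1+\omega)\lambda_rT(m,r)+\omega\lambda_rG(m,r).$$

If $m+1-r\le(a-\varepsilon)N$, both values of $T$ on the right also have codimension at most $(a-\varepsilon)N$. Induction on $m$, using (8) and $T(m,m)=G(m,m)=1$, gives $T(m,r)\le(1+2\omega)^mG(m,r)$ throughout this range. ∎

## 4. Derivation of the rank distribution from the moments

### 4.1 Lower bounds

Let $T^*(m,r)$ be the part of the first sum in (4) that comes from subspaces contained in no coordinate hyperplane.

**Lemma 10.** *Fix $\varepsilon>0$. If $J$ is $\alpha$-bounded and $(1-a)m+\varepsilon N\le r\le m\le M$, then $T^*(m,r)\ge(1-\omega)G_0(m,r)$.*

*Proof.* Choose $V$ uniformly among the $r$-dimensional subspaces. It lies in some coordinate hyperplane with probability at most $mq^{-r}\le\omega$.

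A given line $\ell$ lies in $V$ with probability $s=(q^r-1)/(q^m-1)\ge(1-\omega)q^{r-m}$. Two distinct lines both lie in $V$ with probability at most $s^2$. Each column law $\pi$ has atoms at most $\alpha^m$. Therefore

$$\pi(V)=\pi(0)+\sum_\ell\pi(\ell\setminus\{0\})\,\mathbf 1_{\ell\subseteq V}$$

has mean at least $s$ and variance at most $sq\alpha^m\le2q^{1-\varepsilon N}s^2$.

Apply Chebyshev's inequality and take a union bound over the columns. For all but a fraction $\omega$ of the subspaces, $\pi_m^{(l)}(V)\ge(1-q^{-\varepsilon N/3})s$ for every $l$. Summing the product of these bounds over such subspaces proves the lemma. ∎

We also need the contribution of empty rows. Suppose that the entries are independent, have atoms at most $\alpha$, and vanish with probability $\alpha$. A row lies in a given $d$-dimensional subspace with probability at most $\alpha^{N-d}$, because some $d$ coordinates determine the others (Odlyzko's bound).

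For each set of $M-R$ rows, consider the event that these rows vanish and the remaining rows are linearly independent. These events are disjoint, so

$$P(M,R)\ge\binom MR\alpha^{N(M-R)}\,(1-N\alpha^{N-R}). \tag{14}$$

### 4.2 Inversion of the moments: proof of Theorem 1

The second assertion follows from (3) and (14).

For the first, we may assume $\varepsilon\le a$, since otherwise the range is empty. Put $\alpha'=q^{\varepsilon/4}\alpha$ and $a'=a-\varepsilon/4$. If $r\ge(1-a+\varepsilon/2)N$, then $M-r\le N-r\le(a'-\varepsilon/4)N$.

Apply Proposition 9 and Lemma 5(c) with $(\alpha,\alpha')$ in place of $(\beta,\alpha)$. Together with Lemma 10, they give

$$|T(M,r)-G_0(M,r)|\le\omega\,G_0(M,r)\qquad\text{for }(1-a+\varepsilon/2)N\le r\le M. \tag{15}$$

As in [1, Section 4], we recover probabilities from moments by $q$-binomial inversion. Here the inversion must be truncated, because (15) covers only part of the range.

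For $d,n\ge1$, induction on $n$ using (1) gives

$$\sum_{j=0}^{n-1}(-1)^jq^{\binom j2}\binom dj_q=(-1)^{n-1}q^{\binom n2}\binom{d-1}{n-1}_q.$$

The right side has absolute value at most $q^{\binom n2}\binom dn_q$. For $d=0$ the left side equals $1$.

Put $h=M-R$ and $X=M-\operatorname{rank}J$. On the event $X\ge h$, take $d=X-h$ and multiply by $\binom Xh_q$. Use the identity

$$\binom Xh_q\binom{X-h}j_q=\binom{h+j}j_q\binom X{h+j}_q$$

and take expectations. By (4),

$$\Bigl|P(M,R)-\sum_{j=0}^{n-1}(-1)^jb_j\,T(M,R-j)\Bigr|\le b_n\,T(M,R-n),\qquad b_j=q^{\binom j2}\binom{h+j}j_q. \tag{16}$$

The same inequality holds for the uniform ensemble, with $p_{N,M}(R)$ and $G_0$ in place of $P(M,R)$ and $T$. Moreover, (1) and (3) give

$$b_j\,G_0(M,R-j)\le16\,q^{\binom j2+jh-(N-R+j)(h+j)}\le64\,q^{-j^2/2}\,p_{N,M}(R).$$

Choose $n=\lfloor\varepsilon N/2\rfloor$, so that (15) applies to every term of (16). Comparing the two versions of (16) yields

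$$\frac{|P(M,R)-p_{N,M}(R)|}{p_{N,M}(R)}\le64\,\omega\sum_{j\ge0}q^{-j^2/2}+192\,q^{-n^2/2}.$$

This is exponentially small in $N$. ∎

### 4.3 The exponent: proof of Theorem 2

We may assume $\varepsilon\le a$. Keep $\alpha'$, $a'$ and $h$ as above, and put

$$\lambda'=q^{R-N}+(\alpha')^N\le2q^{-(\psi-\varepsilon/4)N}.$$

If $h\le a'N/2$, then (4), Proposition 9 and Lemma 5(a) give

$$\mathbb P(\operatorname{rank}J\le R)\le T(M,R)\le2(N\lambda')^h,$$

which implies the upper bound.

If $h>a'N/2$, form a new matrix whose columns are i.i.d. with law $N^{-1}\sum_l\pi_M^{(l)}$. A mixture preserves the bound on conditional probabilities. The new matrix therefore satisfies $(*)$ with $(\alpha,\alpha')$ in place of $(\beta,\alpha)$.

With probability $N!/N^N\ge e^{-N}$, each component of the mixture is used exactly once. Conditioned on this event, the new rank has the law of $\operatorname{rank}J$. Corollary 8 with $\zeta=a'\varepsilon/4$ now gives

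$$\mathbb P(\operatorname{rank}J\le R)\le e^Nq^{\zeta N^2}(\lambda')^h\le e^Nq^{\varepsilon Nh/2}(\lambda')^h,$$

which again implies the upper bound.

For the lower bound, Theorem 1 and (3) suffice when $R\ge(1-a+\varepsilon)N$. Otherwise $\psi\ge a-\varepsilon$. With probability $\alpha^{N(h+1)}$, all entries in the first $h+1$ rows equal a given most likely value. The rank is then at most $R$. ∎

### 4.4 Rectangular systems: proof of Theorem 3

By (2), the sum in the theorem is $(1+O(\omega))G(M,R)$. Proposition 7 gives the upper bound, so it remains to prove that $P(M,R)\ge(1-\omega)G(M,R)$.

The hypothesis on $\mu$ implies $a<1$. Put $\varepsilon=\delta(1-a)/2$ and $h=M-R$.

Suppose first that $R\le(1-a-\varepsilon)N$. Then $\lambda_R\le(1+\omega)\alpha^N$, and the claim follows from (14) and Lemma 5(a).

Suppose next that $R>(1-a-\varepsilon)N$. Then $R\ge(1-a)m+\varepsilon N$ for every $m\le M$. Classify the subspaces in (4) by the set of coordinates that vanish on them. By Lemma 10,

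$$T(M,R)=\sum_{i=0}^h\binom Mi\alpha^{iN}\,T^*(M-i,R)\ge(1-\omega)G(M,R).$$

In this case $h\le(a-\delta/2)N$. Lemma 5(b) therefore gives, for every $r\le R$,

$$q^hG(M,r-1)\le(q^{-\delta N}+Nq^{-\delta N/2})\,G(M,r).$$

By (1), (4) and Proposition 7,

$$T(M,R)-P(M,R)\le8\sum_{j\ge1}q^{jh}G(M,R-j)\le\omega\,G(M,R).$$

This proves the claim. ∎

### 4.5 Finite-size scaling function of the transition

**Corollary 11.** *In the setting of Theorem 3, suppose that $M-R\to\infty$ and $M\alpha^Nq^{N-R}\to u\in[0,\infty)$. Then*

$$\frac{\mathbb P(\operatorname{rank}J=R)}{p_{N,M}(R)}\longrightarrow e^u.$$

*Proof.* By Theorem 3 and (2), the ratio is asymptotic to $G(M,R)/G_0(M,R)$. The $i$-th term of this quotient is

$$\binom Mi(\alpha^Nq^{N-R})^i\prod_{l=0}^{i-1}\frac{1-q^{-(M-R-l)}}{1-q^{-(M-l)}}.$$

It tends to $u^i/i!$, and for large $N$ it is at most $(u+1)^i/i!$ for all $i$. Dominated convergence applies. ∎

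Under these hypotheses, the uniform law thus begins to fail in a window of bounded width around $R=(1-a)N+\log_qM$.

## 5. Conclusions

For $\alpha$-bounded matrices over a fixed prime field, with $M\le N$, the rank law of [1] is asymptotically exact down to rank $(1-a+\varepsilon)N$. Empty rows show that the constant $1-a$ cannot be lowered. For i.i.d. square matrices with largest atom $\alpha>1/q$, the rate function has a corner at corank $aN$, so the transition is of first order.

Three limitations should be recorded.

1. Primality matters. Entries uniform on a proper subfield have atoms bounded away from $1$, but follow the rank law of that subfield.
2. The parameters $q$ and $\alpha$ are fixed, and the constants $c$ given by the proof are very small.
3. When $M/N\to1$, we determine only the exponent near and below the critical rank. Empty rows and empty columns compete there, and we have not proved an analogue of Theorem 3.

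## Appendix A. Results from additive combinatorics

For a finite set $A$ in an abelian group, let $\mathcal E(A)$ be the number of solutions of $x_1+x_2=x_3+x_4$ in $A$. We use two known theorems. In both, $A$ is non-empty and $K\ge2$.

**Theorem A.1** (Balog–Szemerédi–Gowers; see [17, Section 2.5]). *If $\mathcal E(A)\ge|A|^3/K$, then some $A'\subseteq A$ has $|A'|\ge K^{-C}|A|$ and $|A'+A'|\le K^C|A'|$, where $C$ is an absolute constant.*

**Theorem A.2** (Gowers, Green, Manners and Tao [18, Theorem 1.1]). *If $A\subseteq\mathbb F^n$ and $|A+A|\le K|A|$, then $A$ is covered by at most $K^{C}$ cosets of a subgroup $H$ with $|H|\le|A|$, where $C$ depends only on $q$.*

Since $q$ is prime, $H$ is a subspace.

The next lemma is proved by the $L^2$-flattening argument of Bourgain and Gamburd [19]. It is closely related to the approximate duality that Ben-Sasson, Lovett and Ron-Zewi [20] derived from the polynomial Freiman–Ruzsa conjecture.

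**Lemma A.3.** *Fix $\tau,\eta>0$. There is $\kappa=\kappa(q,\tau,\eta)>0$ such that the following holds for $N\ge N_0(q,\tau,\eta)$. Let $\dim V\le N$, and let $\nu$ be a probability measure on $V$ satisfying (6) for some real $j\ge0$. Then*

$$\#\{\xi\in V^*:|\hat\nu(\xi)|\ge q^{-\kappa N}\}\le q^{j+\eta N}.$$

*Proof.* All norms use counting measure. Let $L$ be a fixed integer, chosen below, and put $K=q^{2N/L}$.

Every probability measure on $V$ has squared $\ell^2$-norm in $[q^{-N},1]$. Hence, for some $0\le t<L$, the convolution power $\sigma=\nu^{*2^t}$ satisfies

$$\|\sigma*\sigma\|_2^2\ge q^{-N/L}\|\sigma\|_2^2.$$

The expression $\|f\|_*=\|f*f\|_2^{1/2}=|V|^{-1/4}\|\hat f\|_4$ is a norm. It is monotone on non-negative functions and is at most $\|f\|_1$.

We have $\|\sigma\|_*\ge q^{-N/4}$, while the restriction of $\sigma$ to $\{\sigma\le q^{-3N}\}$ has norm at most $q^{-2N}$. The rest of $V$ is covered by $O(N)$ dyadic level sets. By the triangle inequality, one of them, say $A=\{w/2<\sigma\le w\}$, satisfies

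$$w^4\mathcal E(A)\ge\frac{\|\sigma\|_*^4}{O(N^4)}\ge K^{-1}\|\sigma\|_2^2.$$

We also have $w|A|\le2$, $\|\sigma\|_2^2\ge w^2|A|/4$ and $\mathcal E(A)\le|A|^3$. Together these inequalities give

$$\mathcal E(A)\ge\frac{|A|^3}{16K},\qquad w|A|\ge(4K)^{-1/2},\qquad\|\sigma\|_2^2\le\frac{16K}{|A|}.$$

Theorems A.1 and A.2 now provide a subspace $H$ with $|H|\le|A|$ and a coset with $\sigma(x+H)\ge K^{-C}$, for some $C=C(q)$.

The measure $\sigma$ is an average of translates of $\nu$. Hence $\nu(x'+H)\ge K^{-C}$ for some $x'$. Applying (6) to $W=H+\mathbb Fx'$ gives $|V|/|H|\le q^{j+1}K^{C/\tau}$. By Parseval's identity,

$$\sum_\xi|\hat\nu(\xi)|^{2^L}\le\sum_\xi|\hat\sigma(\xi)|^2=|V|\,\|\sigma\|_2^2\le16\,q^{j+1}K^{1+C/\tau}.$$

Choose $L>4(1+C/\tau)/\eta$. The right side is then at most $q^{j+\eta N/2}$ for large $N$, and the lemma follows with $\kappa=\eta\,2^{-L-1}$. ∎
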